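# A Proof without Vertices for the Real Variable Model of Cardinality Minimization

Claude

*Autonomous unpublished manuscript*

*Dumitru and Luban (1979) showed that, when the set $S=\{x\mid Ax=b,\ x\geqslant 0\}$ is bounded, there is a vector $\alpha>0$ for which minimizing $\sigma(x)=\sum_i x_i/(\alpha_i+x_i)$ on $S$ also minimizes the number of positive components of $x$. Their proof, like the later one of Cui, Li, Wen and Peng (2017), passes through the vertices of $S$.*

*We give a proof which compares a solution with one arbitrarily chosen point of the same support. It uses neither vertices, nor basic solutions, nor strict concavity. It applies to every nonempty $S$ of this form, bounded or not, to all sufficiently small $\alpha>0$, and to every minimizer of $\sigma$.*

*The same comparison justifies, for small $\alpha>0$, the real variable model of the linear problem with nonnegative fixed charges.*

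## 1. A CONCAVE SUBSTITUTE FOR THE CARDINAL

**1.1. Support and cardinal.** The support of $x\in R^n_+$ is the set $\{i\mid x_i>0\}$. The number of its elements is the cardinal of $x$, written $|x|^+$.

**1.2. Function σ.** For $\alpha_1,\dots,\alpha_n>0$, let

$$\sigma(x)=\sum_{i=1}^n \frac{x_i}{\alpha_i+x_i},\qquad x\in R^n_+ . \tag{1}$$

Each term equals $1-\alpha_i/(\alpha_i+x_i)$, so $\sigma$ is concave, and increasing in each variable. The same expression gives

$$|x|^+-\sigma(x)=\sum_{i:\ x_i>0}\frac{\alpha_i}{\alpha_i+x_i}\geqslant 0. \tag{2}$$

## 2. EXACTNESS OF THE REAL VARIABLE MODELS

**2.1. The Linear Constrained Cardinal Minimization Problem (LCCM).** Let $A$ be a real matrix with $n$ columns, and suppose throughout that

$$S=\{x\in R^n\mid Ax=b,\ x\geqslant 0\}$$

is nonempty. With the names used in [3], the two problems to be compared are

$$\text{LCCM:}\quad \min_{x\in S}|x|^+,\qquad\qquad P\sigma:\quad \min_{x\in S}\sigma(x).$$

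A solution always means a global minimizer. The following statement contains Theorem 2.1.1 of [3], which assumes $S$ bounded and asserts that one suitable vector $\alpha$ exists.

**Theorem 2.1.** *There is a number $\alpha_0>0$, depending only on $A$ and $b$, such that, if $0<\alpha_i\leqslant\alpha_0$ for all $i$, then every solution to $P\sigma$ is a solution to LCCM.*

*Proof.* For each support occurring in $S$, choose any one point of $S$ with that support. The chosen points form a finite set $Z$. Take $\alpha_0>0$ so small that all their positive components are at least $n\alpha_0$. For $z\in Z$, the sum in (2) is then at most $n/(n+1)$, so $\sigma(z)>|z|^+-1$.

Let $x$ solve $P\sigma$, and let $z\in Z$ have the same support. For small $t>0$ the point $w=x+t(x-z)$ is in $S$, because $Aw=b$, and $z_i=0$ wherever $x_i=0$. Since $(1+t)x=w+tz$, concavity and the minimality of $x$ give

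$$(1+t)\,\sigma(x)\ \geqslant\ \sigma(w)+t\,\sigma(z)\ \geqslant\ \sigma(x)+t\,\sigma(z), \tag{3}$$

that is, $\sigma(x)\geqslant\sigma(z)$. Hence, for every $y\in S$,

$$|y|^+\geqslant\sigma(y)\geqslant\sigma(x)\geqslant\sigma(z)>|z|^+-1=|x|^+-1. \tag{4}$$

Cardinals are integers, so $|y|^+\geqslant|x|^+$. ∎

The proof is complete, and nothing below is needed for it.

*Note 1.* Problem $P\sigma$ has a solution for every $\alpha>0$. For bounded $S$, the case treated in [3], this follows from compactness.

In general, put $m=\min_{z\in Z}\sigma(z)$. Suppose that some $x\in S$ has $\sigma(x)<m$, and choose such an $x$ of least cardinal. Let $z\in Z$ have the same support. As $\sigma(z)>\sigma(x)$ and $\sigma$ is increasing, $z_i>x_i$ for some $i$. Take

$$t=\min\{x_i/(z_i-x_i)\mid z_i>x_i\}>0 .$$

Then $w=x+t(x-z)$ is in $S$ and has smaller cardinal than $x$, so $\sigma(w)\geqslant m$. The first inequality of (3) gives $\sigma(x)\geqslant m$, a contradiction. Thus the minimum on $S$ is attained in $Z$.

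In particular, if LCCM has a unique solution, then for $\alpha$ as in the theorem it is also the unique solution to $P\sigma$.

*Note 2.* Chain (4) includes the inequality $|x|^+-\sigma(x)<1$, which is the optimality test of [3, Theorem 2.1.2]. The algorithm of [3, §2.2] solves $P\sigma$, applies this test, and multiplies $\alpha$ by a fixed $p\in(0,1)$ before repeating. It therefore stops, at the latest, at the first step where all $\alpha_i\leqslant\alpha_0$.

*Note 3.* The form of the constraints is used only to ensure that $w\in S$. Compactness and convexity cannot replace it. On the disc $(x_1-1)^2+(x_2-1)^2\leqslant1$, the points of least cardinal are $(1,0)$ and $(0,1)$. Along the boundary arc $(1-\sin\theta,\ 1-\cos\theta)$, the derivative of $\sigma$ at $\theta=0$ is $-\alpha_1/(\alpha_1+1)^2<0$. So $(1,0)$ minimizes $\sigma$ for no $\alpha>0$, and by symmetry neither does $(0,1)$.

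**2.2. The Earlier Proofs.** Dumitru and Luban [3] choose $\alpha$ small in comparison with the least positive component of the vertices of $S$. Their estimate applies to a solution to $P\sigma$ because that solution is a vertex.

The simplest complete proof that we know is that of Cui, Li, Wen and Peng [2, Lemma 1 and Theorems 2, 3]. They take all $\alpha_i=1/a$, do not assume boundedness, and proceed in three steps:

1. By strict concavity, every solution to $P\sigma$ is an extreme point of $S$.
2. The extreme points are the basic feasible solutions, and are therefore finite in number. This is quoted from the theory of linear programming.
3. On this finite set, $\sigma$ is close to the cardinal when $a$ is large.

Vertices play the same role in [5] for variables of arbitrary sign, and in [1], [6], [7], [8] for other concave substitutes of the cardinal. Le Thi, Pham Dinh, Le and Vo [4, Theorem 1(iii)] isolate the last step. They assume a finite set which meets the solution set of every approximating problem, and draw the conclusion for the solutions lying in that set.

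Our proof keeps step 3, whose estimate and rounding come from these works. It replaces steps 1 and 2 together by inequality (3). The solution never has to be located in a finite set: it is enough that some point with the same support is at least as good. The finite set can then be chosen freely, and its finiteness is just that of the family of subsets of $\{1,\dots,n\}$.

The device behind (3), prolonging a segment beyond a minimizer, is classical. It is how one proves that a convex function attaining its maximum at a relative interior point of a convex set is constant on that set [9, Theorem 32.1]. What we have not found in the earlier proofs is its use with one arbitrary point for each support. We do not claim that $\alpha_0$ improves on the threshold in [2].

**2.3. The Fixed Charge Problem (FCLP).** Since (3) uses only concavity, the comparison extends to other objective functions.

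**Theorem 2.3.** *Let $f_1,f_2,\dots$ be real concave functions on $S$ which converge pointwise to a real function $f$. For all sufficiently large $k$, every minimizer of $f_k$ on $S$ is a minimizer of $f$ on $S$.*

*Proof.* The limit $f$ is concave. The argument for (3) shows that, if two points of $S$ have the same support and one of them minimizes a concave function on $S$, then so does the other.

If $z\in Z$ does not minimize $f$, there is $y\in S$ with $f(y)<f(z)$, and then $f_k(y)<f_k(z)$ for large $k$. As $Z$ is finite, for large $k$ every point of $Z$ which minimizes $f_k$ also minimizes $f$.

For such $k$, let $x$ minimize $f_k$, and let $z\in Z$ have the same support. Then $z$ minimizes $f_k$, hence $z$ minimizes $f$, and hence so does $x$. ∎

For fixed charges $M_i\geqslant0$, problem FCLP and the model proposed for it in [3, §2.4] are

$$\min_{x\in S}\Big\{cx+\sum_{i:\ x_i>0}M_i\Big\},\qquad\qquad \min_{x\in S}\Big\{cx+\sum_{i=1}^n \frac{M_i\,x_i}{\alpha_i+x_i}\Big\}. \tag{5}$$

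The second objective is concave and tends pointwise to the first as $\alpha\to0$. Therefore, for all sufficiently small $\alpha>0$, every solution to the second problem solves the first. Otherwise a sequence of exceptional vectors $\alpha^k\to0$ would contradict Theorem 2.3. Related results for concave objectives with a cardinality term are given in [1], [4], [6].

### UNE DÉMONSTRATION SANS SOMMETS POUR LE MODÈLE EN VARIABLES RÉELLES DE LA MINIMISATION DU CARDINAL

Soit $S=\{x\mid Ax=b,\ x\geqslant0\}$ non vide. Pour tout vecteur $\alpha>0$ assez petit, chaque point de minimum de $\sum_i x_i/(\alpha_i+x_i)$ sur $S$ a le plus petit nombre possible de composantes positives. La démonstration compare ce point à un point arbitraire de $S$ ayant le même support.

### ДОКАЗАТЕЛЬСТВО БЕЗ ВЕРШИН ДЛЯ НЕПРЕРЫВНОЙ МОДЕЛИ МИНИМИЗАЦИИ ЧИСЛА ПОЛОЖИТЕЛЬНЫХ КОМПОНЕНТ

Пусть множество $S=\{x\mid Ax=b,\ x\geqslant0\}$ непусто. При любом достаточно малом векторе $\alpha>0$ каждая точка минимума функции $\sum_i x_i/(\alpha_i+x_i)$ на $S$ имеет наименьшее возможное число положительных компонент. В доказательстве эта точка сравнивается с произвольной точкой из $S$ с тем же носителем.

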